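# Which Contractive Linear Systems Can Be Solved Approximately by Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear fixed point equations whose matrix $A$ is a contraction in a weighted Euclidean norm, and ask when a subspace approximation of the solution can be found from few evaluations of the basis functions and the right-hand side. In our model $A$ is known, computation is free, and the data are bounded by an arbitrary known vector of norm at most 1. The answer is governed by the least norm $\kappa$ of $|\tilde A|$ over matrices $\tilde A$ close to $A$. At fixed accuracy and contraction modulus, solving the projected equation with two well-conditioned basis functions takes between order $\kappa^{2/3}$ and order $\kappa^2$ evaluations, up to constant factors in the tolerance that defines $\kappa$. Neither exponent can be improved. A polynomial lower bound also holds for every method whose error is at most a fixed multiple of the best error attainable with bounded coefficients, plus a sufficiently small constant. Thus approximate domination by a multiple of a Markov chain, after diagonal scaling, is necessary and sufficient for the number of evaluations to be independent of the dimension.

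**Contents**

1. Introduction
2. Simulation With a Dominated Matrix
3. Detecting Small Correlations
4. A Lower Bound for the Projected Equation
5. A Lower Bound for General Approximation Methods
6. Sharpness of the Exponents
7. Conclusions
8. References

## 1. INTRODUCTION

We are concerned with the equation

$$x=Ax+b \tag{1.1}$$

in $\Re^n$, $n\ge2$, and with approximating its solution $x^*$ by a vector $\Phi r$, where $\Phi$ is an $n\times s$ matrix with rows $\phi(i)'$. Errors are measured in the norm $\|x\|_\xi=(\sum_i\xi_ix_i^2)^{1/2}$, where $\xi$ is a positive probability vector. *We assume throughout that*

$$\|A\|_\xi\le\alpha<1. \tag{1.2}$$

Bertsekas and Yu [BeY07] carried the temporal difference methods of dynamic programming over to general linear systems. They solve the projected equation

$$\Phi r=\Pi(A\Phi r+b), \tag{1.3}$$

where $\Pi$ is the $\|\cdot\|_\xi$-projection on the range of $\Phi$, by sampling transitions $(i,j)$ of a Markov chain $P$ and weighting them by $a_{ij}/p_{ij}$. When $\Phi$ has rank $s$, the solution $r^*$ satisfies

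$$\|\Phi r^*-x^*\|_\xi\le(1-\alpha^2)^{-1/2}\min_r\|\Phi r-x^*\|_\xi. \tag{1.4}$$

Their principal hypothesis is

$$|A|\le P,\qquad \xi'P=\xi', \tag{1.5}$$

where $|A|$ has components $|a_{ij}|$. They use it to establish contraction, but it has a second effect. It keeps the weights bounded, so the number of independent samples needed does not grow with $n$. Contraction alone does not keep them bounded, since a small norm may result from cancellations of sign.

This raises the question of whether domination is required only by this form of simulation, or by the problem itself. Another method might reuse samples, choose indices according to the values already seen, or abandon Eq. (1.3). We show that, in the model below, none of these devices removes the need for an approximate form of Eq. (1.5). The relevant quantity is

$$\kappa(A,\eta)=\min\big\{\,\big\||\tilde A|\big\|_\xi\ \big|\ \|A-\tilde A\|_\xi\le\eta\,\big\}. \tag{1.6}$$

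Condition (1.5) implies $\kappa(A,0)\le1$. Conversely, if $\||\tilde A|\|_\xi\le K$, then after a diagonal scaling of the unknowns, $\tilde A/(8K)$ satisfies Eq. (1.5) (see Section 2).

**The Model**

A method is given $A$, $\xi$, and a positive vector $h$ with $\|h\|_\xi\le1$, called the *envelope*. It is promised that

$$|\Phi_{ik}|\le h_i,\qquad |b_i|\le h_i,\qquad\forall\ i,k. \tag{1.7}$$

Uniformly bounded data correspond to a constant envelope. We require methods to work for every envelope, which makes the model invariant under diagonal scaling.

An *evaluation* reveals $(\phi(i),b_i)$ at an index $i$ chosen by the method. Only evaluations are counted, in the worst case. Methods may be randomized, and are called *nonadaptive* if they select all indices before seeing any values. We consider two tasks, with expectations taken over the randomness of the method.

(I) *Solving the projected equation.* Given that $s=2$ and the eigenvalues of $\sum_i\xi_i\phi(i)\phi(i)'$ are at least $1/9$, return $\hat r$ with $E\|\hat r-r^*\|\le\epsilon$ in the Euclidean norm. Let $Q(A,\epsilon)$ be the least number of evaluations that suffices.

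(II) *Approximating the solution by any means.* Given only that $s=2$, return $\hat r$ with

$$E\|\Phi\hat r-x^*\|_\xi\le\Lambda\min_{r\in[-1,1]^s}\|\Phi r-x^*\|_\xi+\epsilon, \tag{1.8}$$

where $\Lambda\ge1$ is fixed [cf. Eq. (1.4)]. Let $Q_\Lambda(A,\epsilon)$ be the least number that suffices.

Two basis functions are enough for our lower bounds, while our upper bounds cover every $s$. The results are as follows.

(a) For every $A$ satisfying Eq. (1.2) and every $\epsilon\in(0,1]$,

$$\frac1c\,\kappa(A,c\epsilon)^{2/3}-1\ \le\ Q(A,\epsilon)\ \le\ \frac{c_\alpha}{\epsilon^2}\big(1+\kappa(A,\epsilon/c_\alpha)\big)^2, \tag{1.9}$$

where $c$ is an absolute constant and $c_\alpha$ depends only on $\alpha$.

(b) For every $\eta>0$ there are $\epsilon>0$ and $c'$, depending only on $\alpha,\Lambda,\eta$, such that $\kappa(A,\eta)\le(Q_\Lambda(A,\epsilon)+2)^{c'}$.

(c) Both exponents in Eq. (1.9) are best possible. There are two families of matrices with the same function $\kappa(A,\eta)=(\alpha-\eta)\sqrt k$. For small fixed $\epsilon$, one needs order $k$ evaluations, up to logarithmic factors. The other needs order $k^{1/3}$, although nonadaptive methods need at least order $k^{1/2}$ for it.

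**Earlier Work**

The role of $|A|$ in random walk estimators is well known. Ji, Mascagni, and Li [JML13] show that the Ulam–von Neumann scheme can fail for every choice of chain when the spectral radius of $|A|$ exceeds 1. Stahlke [Sta14] uses the norm of $|A|$ to measure the cost of sampling matrix products. Our upper bound combines this idea with [BeY07], and we do not regard it as new. Mou, Pananjady, and Wainwright [MPW20] give minimax lower bounds for projected equations in a different setting, where the operator is unknown and is observed with noise.

The closest lower bounds concern the Forrelation problem of quantum query complexity. This asks for an estimate of $x'Uy/n$ from a few components of sign vectors $x,y$, where $U$ is the normalized Hadamard matrix. Aaronson and Ambainis [AaA18] showed that about $\sqrt n$ components are needed, up to a logarithmic factor. The bound of Bansal and Sinha [BaS21] covers orthogonal matrices with entries of size about $n^{-1/2}$, and Girish and Servedio [GiS25] treat the case $Uy=\pm x$. For any contraction $U$, order $\sqrt n$ components suffice ([AaA18], [BGG21]), and order $\sqrt{n/\log n}$ suffice with two adaptive batches ([Sym26], Lemma B.2).

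These results concern particular matrices or the worst matrix. Ours apply to each matrix, and extract a dominated approximation from an arbitrary method. We borrow Gaussian interpolation from Raz and Tal [RaT19] and [BaS21], and a rounding device from Krivine [Kri77]. To our knowledge, (b), (c), and the lower bound in (a) are new.

Section 2 gives the upper bounds. Section 3 limits what a few evaluations can reveal about a Gaussian vector. Sections 4 and 5 combine this with convex duality to obtain the two lower bounds, and Section 6 contains the examples.

As for notation, let $\Xi=\mathrm{diag}(\xi)$. Replacing $A,\Phi,b,h$ by $\Xi^{1/2}A\Xi^{-1/2}$, $\Xi^{1/2}\Phi$, $\Xi^{1/2}b$, $\Xi^{1/2}h$ preserves both tasks and $\kappa$. We therefore *use the ordinary Euclidean norm and its induced matrix norm from now on*. We write

$$M=I-A,\qquad \|B\|_+=\big\||B|\big\|,\qquad\langle B,W\rangle=\sum_{i,j}B_{ij}W_{ij},$$

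and $\|W\|_*$ for the sum of the singular values. The norm $\|\cdot\|_+$ is submultiplicative and invariant under transposition. The vector of ones is $e$, the coordinate vectors are $e_i$, and $\lesssim$ denotes inequality up to an absolute constant factor.

## 2. SIMULATION WITH A DOMINATED MATRIX

The projected equation is $Cr=d$, where $C=\Phi'M\Phi$ and $d=\Phi'b$. For estimates $\hat C,\hat d$, let $\mathcal E$ be the sum of the absolute values of all components of $\hat C-C$ and $\hat d-d$.

**Proposition 1:** Let $K=\max\{1,\kappa(A,\eta)\}$. For every $s$ and $t\ge1$, there is a nonadaptive method that makes $2t$ evaluations and produces estimates with

$$E[\mathcal E]\le2s^2\big(\eta+36K/\sqrt t\big). \tag{2.1}$$

Furthermore, from any estimates $\hat C,\hat d$ one can compute:

(a) If the eigenvalues of $\Phi'\Phi$ are at least a given $\mu>0$, a vector $\hat r$ with

$$\|\hat r-r^*\|\le\frac{2\sqrt s\,\mathcal E}{(1-\alpha)^2\mu^2}.$$

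(b) Without any rank assumption, a vector $\hat r$ with

$$\|\Phi\hat r-x^*\|\le\frac3{1-\alpha}\min_{r\in[-1,1]^s}\|\Phi r-x^*\|+\sqrt{\frac{2\mathcal E}{1-\alpha}}.$$

**Proof:** Let $\tilde A$ attain the minimum in Eq. (1.6). Following the usual construction of weights for Schur's test, define

$$g=\sum_{k=0}^\infty\left(\frac{|\tilde A|+|\tilde A|'}{4K}\right)^kh.$$

Then $g\ge h$, $\|g\|\le2$, and $(|\tilde A|+|\tilde A|')g\le4Kg$. Put

$$\pi_i=\frac{g_i^2}{\|g\|^2},\qquad\bar a_{ij}=\frac{\tilde a_{ij}g_j}{g_i},\qquad\bar\phi(i)=\frac{\phi(i)}{g_i},\qquad\bar b_i=\frac{b_i}{g_i}.$$

The matrix $B=|\bar A|/(8K)$ satisfies $Be\le e/2$ and $\pi'B\le\pi'/2$. Consider the restart chain of [BeY07], Eq. (3.2), with a particular restart distribution:

$$P=B+(e-Be)q',\qquad q'=\frac{\pi'-\pi'B}{1-\pi'Be}.$$

It has positive transition probabilities, $\pi'P=\pi'$, and $|\bar A|\le8KP$. Draw $t$ independent pairs $(i_k,j_k)$ with probabilities $\pi_ip_{ij}$, and set

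$$\hat C=\frac{\|g\|^2}t\sum_{k=1}^t\bar\phi(i_k)\Big(\bar\phi(i_k)-\frac{\bar a_{i_kj_k}}{p_{i_kj_k}}\bar\phi(j_k)\Big)',\qquad\hat d=\frac{\|g\|^2}t\sum_{k=1}^t\bar\phi(i_k)\bar b_{i_k}.$$

Their means are $\Phi'(I-\tilde A)\Phi$ and $d$. Each component is an average of independent terms bounded in magnitude by $4(1+8K)\le36K$. Its bias is at most $\eta$, since the columns of $\Phi$ have norm at most 1. This proves Eq. (2.1).

(a) Let $\lambda=(1-\alpha)\mu\le1$. Since $r'Cr\ge\lambda\|r\|^2$, we have $\|r^*\|\le R$, where $R=\sqrt s/\lambda\ge1$. Let $\hat r$ minimize $\|\hat Cr-\hat d\|$ over $\|r\|\le R$. On this ball the true and estimated residuals differ by at most $R\mathcal E$, so

$$\lambda\|\hat r-r^*\|\le\|C\hat r-d\|\le2R\mathcal E.$$

(b) Let $\hat r$ be a fixed point of the map that projects $r-\hat Cr+\hat d$ on $[-1,1]^s$. It exists by Brouwer's theorem. For every $r$ in this cube we have $(\hat C\hat r-\hat d)'(\hat r-r)\le0$. Hence, with $u=\Phi(\hat r-r)$,

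$$u'M(u+\Phi r-x^*)=(C\hat r-d)'(\hat r-r)\le2\mathcal E.$$

It follows that $(1-\alpha)\|u\|^2\le2\|u\|\|\Phi r-x^*\|+2\mathcal E$. Solving for $\|u\|$ and using the triangle inequality gives the result. **Q.E.D.**

Part (a), with $s=2$ and $\mu=1/9$, gives the upper bound in Eq. (1.9). The construction of $\tilde A$ and $P$ uses no evaluations, but it may require $n$-dimensional computation.

## 3. DETECTING SMALL CORRELATIONS

Our lower bounds compare two Gaussian vectors that differ in the sign of the correlations between two blocks. Let $(Z^1,Z^2)$ be Gaussian with mean zero, and let $Z^\pm=(Z^1,\pm Z^2)$. The covariance of $Z^\pm$ has the form $\Sigma\pm\Delta$, where $\Delta$ vanishes on the two diagonal blocks. The *graph of* $\Delta$ joins $i$ and $j$ when $\Delta_{ij}\ne0$. Let $\nu$ be an independent standard normal vector.

The next proposition follows the interpolation approach of [RaT19] and [BaS21]. For dense $\Delta$, part (c) is a Gaussian form of Tal's bound on the second Fourier level of a decision tree [Tal20].

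**Proposition 2:** Assume that $|\Delta_{ij}|\le\delta$ for all $i,j$. Let $F\in[-1,1]$ be the output of a randomized procedure that reads at most $m\ge1$ coordinates of its input. Then for every $\sigma>0$,

$$\big|EF(Z^++\sigma\nu)-EF(Z^-+\sigma\nu)\big|\lesssim\delta\beta/\sigma^2,$$

where $\beta$ may be chosen in any of the following ways:

(a) $\beta=m^{3/2}$.

(b) $\beta=m$, if the procedure is nonadaptive.

(c) $\beta=\sqrt{(m+\omega)\log(2mJ)}$, if the graph of $\Delta$ has degrees at most $J\ge1$, and any set of at most $m$ vertices spans at most $\omega$ edges.

**Proof:** By conditioning on its internal randomness, we may assume that the procedure is deterministic. We may also assume that $m$ does not exceed the dimension and that exactly $m$ distinct coordinates are read.

The function $G(z)=EF(z+\sigma\nu)$ is smooth with bounded derivatives, and

$$\partial_i\partial_jG(z)=\sigma^{-2}E\big[F(z+\sigma\nu)\nu_i\nu_j\big],\qquad i\ne j.$$

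If $Z_t$ is Gaussian with mean zero and covariance $\Sigma+t\Delta$, the Gaussian interpolation formula gives

$$EG(Z^+)-EG(Z^-)=\int_{-1}^1\sum_{i<j}\Delta_{ij}\,E\,\partial_i\partial_jG(Z_t)\,dt. \tag{3.1}$$

Fix $z$, and let $i_1,\dots,i_m$ be the coordinates of $z+\sigma\nu$ that are read. Each $i_k$ is determined by $\nu_{i_1},\dots,\nu_{i_{k-1}}$. Given these values, the unread components of $\nu$ remain independent and standard normal. Thus terms containing an unread component have mean zero, and

$$E\Big[F\sum_{i<j}\Delta_{ij}\nu_i\nu_j\Big]=E\Big[F\sum_{k=1}^m\nu_{i_k}S_k\Big],\qquad S_k=\sum_{l<k}\Delta_{i_ki_l}\nu_{i_l}.$$

The terms $\nu_{i_k}S_k$ are martingale differences, so this expectation is at most $(\sum_kES_k^2)^{1/2}$ in magnitude. By Eq. (3.1), it suffices to show that $\sum_kES_k^2\lesssim\delta^2\beta^2$. In doing so we may take $\delta=1$.

(a) We have $S_k^2\le m\sum_{l<k}\nu_{i_l}^2$, so $ES_k^2\le m^2$.

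(b) The indices are fixed, so $ES_k^2\le m$.

(c) For every coordinate $i$, let

$$S_k(i)=\sum_{l<k}\Delta_{ii_l}\nu_{i_l},\qquad V_k(i)=1+\sum_{l<k}\Delta_{ii_l}^2\le m.$$

For each real $\lambda$, the sequence $\exp\big(\lambda S_k(i)-\lambda^2(V_k(i)-1)/2\big)$ is a martingale with mean 1. Averaging over a standard normal $\lambda$ (the method of mixtures [RoS70]) shows that

$$X_k(i)=V_k(i)^{-1/2}\exp\left(\frac{S_k(i)^2}{2V_k(i)}\right)$$

has mean 1. Moreover, $X_k(i)=1$ unless $i$ is a neighbor of a coordinate already read. Since $\sum_i(X_k(i)-1)$ has mean zero, the expected sum of $X_k(i)$ over these neighbors equals their expected number, which is at most $mJ$. Hence $EX_k(i_k)\le1+mJ$.

Put $R_k=S_k^2/(2V_k(i_k))$ and $\ell=\log\big(m^{3/2}(1+mJ)\big)$. Then $E\exp(R_k-\ell)\le1/m$. Using $R_k\le\ell+\exp(R_k-\ell)$, we obtain

$$ES_k^2\le2\ell\,EV_k(i_k)+2.$$

The result follows because $\sum_kV_k(i_k)\le m+\omega$. **Q.E.D.**

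## 4. A LOWER BOUND FOR THE PROJECTED EQUATION

We first describe $\kappa$ by duality. Let

$$\mathcal N=\big\{W\ \big|\ |W|\le pq'\text{ for some }p,q\ge0\text{ with }\|p\|,\|q\|\le1\big\}.$$

This set is compact and closed under negation and transposition. It is also convex, since for $t\in[0,1]$,

$$tp_iq_j+(1-t)\bar p_i\bar q_j\le\big(tp_i^2+(1-t)\bar p_i^2\big)^{1/2}\big(tq_j^2+(1-t)\bar q_j^2\big)^{1/2}.$$

We have $\|B\|_+=\max_{W\in\mathcal N}\langle B,W\rangle$ and $\|B\|=\max_{\|W\|_*\le1}\langle B,W\rangle$. Substituting these expressions and applying the minimax theorem gives, for $\delta>0$,

$$\min_{\tilde A}\big\{\|A-\tilde A\|+\delta\|\tilde A\|_+\big\}=\max_{W\in\mathcal W_\delta}\langle A,W\rangle, \tag{4.1}$$

where $\mathcal W_\delta=\{W\in\delta\mathcal N\mid\|W\|_*\le1\}$. Thus a matrix far from all dominated matrices is correlated with some $W$ whose components are relatively small. We will use $W$ as the cross-covariance of two random basis functions.

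**Proposition 3:** There is an absolute constant $c$ such that, if task (I) can be performed with accuracy $\epsilon$ using $m$ evaluations, then

$$\kappa(A,c\epsilon)\le c\,(m+1)\min\big\{\sqrt{m+1},\sqrt{\log n}\big\}.$$

If the method is nonadaptive, then $\kappa(A,c\epsilon)\le c(m+1)$.

**Proof:** We will show that every $W\in\mathcal W_\delta$ satisfies

$$\langle A,W\rangle\lesssim\epsilon+\delta\beta. \tag{4.2}$$

Here $\beta$ is any applicable quantity from Prop. 2, for $4m+2$ reads and the bipartite graph of nonzero components of $W$.

*Construction of the basis functions.* Let $|W|\le\delta pq'$ as in the definition of $\mathcal N$. By the singular value decomposition, $W_{ij}=u_i'v_j$ with $\sum_i\|u_i\|^2=\sum_j\|v_j\|^2\le1$. Define $g>0$ and $V$ by

$$g_i^2=\|u_i\|^2+\|v_i\|^2+p_i^2+q_i^2+1/n,\qquad V_{ij}=\frac{W_{ij}}{g_ig_j}.$$

Then $\|g\|^2\le5$ and $|V_{ij}|\le\delta$. Also, $V_{ij}$ is the inner product of $u_i/g_i$ and $v_j/g_j$, which have norm at most 1.

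We now use Krivine's device. Let $\gamma$ satisfy $\sinh\gamma=1/2$. Expand $\sin(\gamma V_{ij})$ in its power series, and write each power of $V_{ij}$ as an inner product of tensor powers. This expresses $\sin(\gamma V_{ij})$ as the inner product of a vector depending on $i$ and a vector depending on $j$, both of squared norm at most $\sinh\gamma$. Hence there is a zero-mean Gaussian vector $(Z^1,Z^2)\in\Re^n\times\Re^n$ with

$$E[Z_i^1Z_j^2]=\sin(\gamma V_{ij}).$$

By adding independent terms, we arrange that all its variances equal $1/2$.

Let $(x,y)$ be the vector of signs of $Z^\pm+\nu/\sqrt2$, and let $E_\pm$ denote the corresponding expectation. The signs of two standard normal variables with correlation $\rho$ have correlation $(2/\pi)\arcsin\rho$. Therefore

$$E_\pm[x_iy_j]=\pm(2\gamma/\pi)V_{ij}.$$

With $G=\mathrm{diag}(g)$, let $\Phi$ have the columns

$$\phi^1=\frac{e_1}2+\frac{Gx}{20},\qquad\phi^2=\frac{e_2}2+\frac{Gy}{20}.$$

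They are bounded by $h=(e_1+e_2)/2+g/20$, and $\|h\|\le1$. The singular values of $\Phi$ are within $\sqrt{10}/20$ of $1/2$, so they lie in $[1/3,2/3]$. Thus $\Phi$ is admissible for task (I). Since $x$ and $y$ have mean zero,

$$E_\pm\big[(\phi^1)'A\phi^2\big]=\frac{a_{12}}4\pm\frac\gamma{200\pi}\langle A,W\rangle. \tag{4.3}$$

*Use of the method.* Let $\Gamma=\Phi'\Phi$ and $N=\Gamma^{-1}C$. Then $\|N\|\le8$ and $\Phi'A\Phi=\Gamma(I-N)$. The columns of $R=N^{-1}$ solve the projected equation for $b=\phi^1$ and $b=\phi^2$. Two runs of the method therefore give $\hat R$ with $E\big[\|\hat R-R\|\ \big|\ x,y\big]\le2\epsilon$.

Let $\hat N=\hat R^{-1}$ if this inverse exists and has norm at most 16, and let $\hat N=0$ otherwise. Then

$$\|\hat N-N\|\le128\|\hat R-R\|.$$

In the first case this follows from $\hat N-N=\hat N(R-\hat R)N$. In the second, comparing least singular values gives $\|\hat R-R\|\ge1/16$.

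Now draw an independent index $i$ with probability $\pi_i=h_i^2/\|h\|^2$, and let $F$ be the $(1,2)$ component of $\phi(i)\phi(i)'(I-\hat N)/\pi_i$. Then $|F|\le34$, and $E[F\mid x,y]$ is within $256\epsilon$ of $(\phi^1)'A\phi^2$. Computing $F$ requires at most $4m+2$ coordinates of $Z^\pm+\nu/\sqrt2$. Proposition 2 gives $|E_+F-E_-F|\lesssim\delta\beta$, which together with Eq. (4.3) proves Eq. (4.2).

*Conclusion.* We may assume that $m\le n$. Uniformly in $W$, we can take $\beta$ of order $(m+1)^{3/2}$, or of order $(m+1)\sqrt{\log n}$ by using $J=n$ and $\omega=(4m+2)^2$. For a nonadaptive method we can take $\beta$ of order $m+1$. With $\delta=\epsilon/\beta$, Eqs. (4.1) and (4.2) yield a matrix $\tilde A$ such that $\|A-\tilde A\|\lesssim\epsilon$ and $\|\tilde A\|_+\lesssim\beta$. **Q.E.D.**

## 5. A LOWER BOUND FOR GENERAL APPROXIMATION METHODS

Proposition 3 leaves open the possibility that $r^*$ is hard to find while an equally good approximation is easy. Its proof does not apply to task (II), since Eq. (1.8) says little unless $x^*$ is close to the range of $\Phi$.

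We therefore construct instances where $x^*$ is close to either $\phi^1+\phi^2$ or $\phi^1-\phi^2$, and the sign is hard to detect. Duality then produces two matrices $L$ and $B$, with controlled norms $\|\cdot\|_+$, such that $M\approx L^{-1}B$.

**Proposition 4:** For every $\alpha\in[0,1)$, $\Lambda\ge1$, and $\eta>0$, there are $\epsilon>0$ and $c'$ such that, for all $n\ge2$ and all $n\times n$ matrices with $\|A\|\le\alpha$,

$$\kappa(A,\eta)\le\big(Q_\Lambda(A,\epsilon)+2\big)^{c'}.$$

**Proof:** Let $\theta\in(0,1]$ be a parameter, to be chosen in terms of $\alpha,\Lambda,\eta$. Put

$$\epsilon=\theta^2,\qquad m=Q_\Lambda(A,\epsilon),\qquad\delta=\frac{\theta^5}{(m+1)^{3/2}}.$$

*Step 1: A restriction on covariances.* Let $(x,z,v)$ be a zero-mean Gaussian vector in $\Re^{3n}$ with

$$E\|x\|^2\le1,\qquad E\|z\|^2\le1,\qquad E\|v\|^2\le1. \tag{5.1}$$

Define $y=Mx$ and $w=x-z+\theta v$. We claim that, for an absolute constant $c_1$,

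$$E[yz']\in\delta\mathcal N,\quad E[wz']\in\delta\mathcal N\qquad\Longrightarrow\qquad E[z'x]\le\frac{c_1\Lambda\theta}{1-\alpha}. \tag{5.2}$$

Let $(p,q)$ and $(\bar p,\bar q)$ be the vectors corresponding to the two memberships, and define $g>0$ by

$$g_i^2=E[y_i^2+w_i^2+z_i^2]+p_i^2+q_i^2+\bar p_i^2+\bar q_i^2+1/n.$$

Then $\|g\|^2\le4+9+1+5<25$. With $G=\mathrm{diag}(g)$, take $Z^1=(G^{-1}y,G^{-1}w)$ and $Z^2=G^{-1}z$. All variances are at most 1, and all covariances between the two blocks are at most $\delta$ in magnitude.

Clip each coordinate of $Z^\pm+\theta\nu$ to $[-1/\theta,1/\theta]$. Multiply each of the three resulting $n$-vectors by $\gamma G$, where $\gamma=\theta/5$, and call them $b,\phi^1,\phi^2$. They satisfy Eq. (1.7) with $h=g/5$.

Clipping changes a number $t$ by at most $\theta t^2/4$. Hence noise and clipping together change each coordinate of $Z^\pm$ by at most $2\theta$ in root mean square. It follows that each of

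$$b-\gamma y,\qquad\phi^1-\gamma w,\qquad\phi^2\mp\gamma z$$

has root mean square norm at most $10\gamma\theta$. Let $u=\phi^1\pm\phi^2$. Since $x^*=M^{-1}b$ and $\|M^{-1}\|\le1/(1-\alpha)$, we have

$$\big(E\|u-\gamma x\|^2\big)^{1/2}\le21\gamma\theta,\qquad\big(E\|u-x^*\|^2\big)^{1/2}\le\frac{31\gamma\theta}{1-\alpha},\qquad\big(E\|\phi^2\|^2\big)^{1/2}\le11\gamma.$$

Run the method on this instance, and let $\hat x$ be $\Phi\hat r$ with its $i$th component clipped to $[-2h_i,2h_i]$. Since $|u|\le2h$, clipping does not increase the distance to $u$. By Eq. (1.8),

$$E\big[\|\hat x-u\|\ \big|\ \Phi,b\big]\le(\Lambda+1)\|u-x^*\|+\epsilon.$$

Write

$$\hat x'\phi^2\mp\gamma^2x'z=(\hat x-u)'\phi^2+(u-\gamma x)'\phi^2+\gamma x'(\phi^2\mp\gamma z).$$

The preceding bounds, the Cauchy–Schwarz inequality, and $\epsilon=5\gamma\theta$ give

$$\big|E_\pm[\hat x'\phi^2]\mp\gamma^2E[x'z]\big|\lesssim\frac{\gamma^2\Lambda\theta}{1-\alpha}. \tag{5.3}$$

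Draw an independent $i$ with probability $\pi_i=h_i^2/\|h\|^2$, and let $F=\hat x_i(\phi^2)_i/\pi_i$. Then $|F|\le2$ and $E_\pm F=E_\pm[\hat x'\phi^2]$. At most $3(m+1)$ coordinates are read, so Prop. 2(a) gives

$$|E_+F-E_-F|\lesssim\delta(m+1)^{3/2}/\theta^2=25\gamma^2\theta.$$

Together with Eq. (5.3), this proves Eq. (5.2).

*Step 2: Duality.* The covariance matrices satisfying Eq. (5.1) form a compact convex set. Consider

$$E\big[z'x-z'Ly+z'Yw\big]+\delta\,\mathrm{tr}(LW_1)-\delta\,\mathrm{tr}(YW_2),$$

to be maximized over such covariances and $W_1,W_2\in\mathcal N$, and minimized over $n\times n$ matrices $L,Y$. The expression is affine in each of the two groups of variables. Its infimum over $L,Y$ is $E[z'x]$ if $E[yz']=\delta W_1$ and $E[wz']=\delta W_2$, and is $-\infty$ otherwise.

Let $\zeta=2c_1\Lambda\theta/(1-\alpha)$. By Eq. (5.2) and the minimax theorem, there are $L,Y$ such that

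$$\max E\big[z'x-z'Ly+z'Yw\big]+\delta\|L\|_++\delta\|Y\|_+\le\zeta,$$

where the maximum is over the covariances. This maximum is nonnegative, so

$$\|L\|_++\|Y\|_+\le\zeta/\delta. \tag{5.4}$$

Put $B=I+Y$ and $D=B-LM$. Covariances of rank one show that all deterministic $x,z,v$ in the unit ball satisfy

$$z'Dx-z'Yz+\theta z'Yv\le\zeta. \tag{5.5}$$

*Step 3: Recovering the matrix.* Fix $\theta$ small enough that $\zeta\le1/32$ and $4\sqrt{8\zeta}\le\eta/2$. We use Eq. (5.5) in three ways.

First, $x=v=0$ gives $z'Bz\ge\|z\|^2/2$ for all $z$, so $\|B^{-1}\|\le2$.

Second, choose unit vectors $u,v$ with $u'Yv=\|Y\|$, and take $x=0$ and $z=\theta u/2$. This gives $\theta^2\|Y\|/4\le\zeta$, so $\|B\|\le2/\theta^2$.

Third, for a unit vector $u$, take $v=0$ and $z=tu$ with $t=(\zeta/u'Bu)^{1/2}\le1$. Maximizing over $x$ gives $t\|D'u\|\le2\zeta$. By homogeneity,

$$\|D'u\|^2\le4\zeta\,u'Bu,\qquad\forall\ u\in\Re^n.$$

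For $u=(B')^{-1}a$ we have $u'Bu=u'a\le2\|a\|^2$. Hence $N=B^{-1}L$ satisfies

$$\|I-NM\|=\|B^{-1}D\|\le\sqrt{8\zeta}\le1/2.$$

It follows that $\|N\|\le3/(2(1-\alpha))$ and $\|N^{-1}\|\le4$. With $\ell=3/(\theta^2(1-\alpha))$, we obtain

$$\|L\|\le\ell,\qquad\|L^{-1}\|\le8,\qquad\|M-L^{-1}B\|=\|N^{-1}(NM-I)\|\le\eta/2.$$

Finally, replace $L^{-1}$ by a truncated series, and define

$$\tilde M=\frac1{\ell^2}\sum_{k=0}^{l-1}\Big(I-\frac{L'L}{\ell^2}\Big)^kL'B.$$

We have

$$\|L^{-1}B-\tilde M\|=\Big\|\Big(I-\frac{L'L}{\ell^2}\Big)^lL^{-1}B\Big\|\le\frac{16}{\theta^2}\Big(1-\frac1{64\ell^2}\Big)^l.$$

This is at most $\eta/2$ for some $l$ depending only on $\alpha,\Lambda,\eta$. Thus $\tilde A=I-\tilde M$ is within $\eta$ of $A$. It is a fixed polynomial in $L,L',Y$, so Eq. (5.4) and submultiplicativity give $\|\tilde A\|_+\le(m+2)^{c'}$ for a suitable $c'$. **Q.E.D.**

We can now answer the question of Section 1.

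**Proposition 5:** For a family of pairs $(A,\xi)$, of varying dimension, that satisfy Eq. (1.2) with a common $\alpha$, the following are equivalent:

(1) For every $\eta>0$, $\kappa(A,\eta)$ is bounded over the family.

(2) For every $\epsilon>0$, $Q(A,\epsilon)$ is bounded over the family.

(3) There is a $\Lambda\ge1$ such that, for every $\epsilon>0$, $Q_\Lambda(A,\epsilon)$ is bounded over the family.

The equivalence also holds with "bounded" replaced by "bounded by a polynomial in $\log n$," where the polynomial may depend on $\eta$ or $\epsilon$.

**Proof:** By Prop. 1, (1) implies (2), and also (3) with $\Lambda=3/(1-\alpha)$. Propositions 3 and 4 give the converses. At fixed accuracy, all these bounds are polynomial. **Q.E.D.**

## 6. SHARPNESS OF THE EXPONENTS

Each example has the form $A=\alpha U$ with $\alpha\in(0,1)$, $\|U\|=1$, and $\|U\|_+=\sqrt k$. In each there is a $W\in\mathcal W_{1/\sqrt k}$ with $\langle U,W\rangle=1$. These properties imply

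$$\kappa(A,\eta)=(\alpha-\eta)\sqrt k,\qquad0\le\eta\le\alpha. \tag{6.1}$$

Indeed, $\tilde A=(\alpha-\eta)U$ attains this value, while any admissible $\tilde A$ satisfies $\alpha=\langle A,W\rangle\le\eta+\|\tilde A\|_+/\sqrt k$. Below, $\alpha$ and a sufficiently small $\epsilon$ are fixed, and $k\to\infty$.

**Example 1: (A Well-Conditioned System That Is Hard to Sample)**

Let $U$ be a symmetric orthogonal matrix with components $\pm n^{-1/2}$, and take $k=n$ and $W=U/n$. Then $M$ is positive definite, with condition number at most $(1+\alpha)/(1-\alpha)$. Proposition 3 gives $Q(A,\epsilon)=\Omega(\sqrt{n/\log n})$, in agreement with the known bound for Forrelation. By Prop. 4, for any fixed $\Lambda$ and sufficiently small $\epsilon$, task (II) also requires a positive power of $n$ evaluations.

**Example 2: (The Exponent 2)**

Let $n=2^k$ and $U=H_k/\sqrt k$, where $H_k$ is Huang's signed adjacency matrix of the $k$-cube [Hua19]:

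$$H_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad H_k=\begin{pmatrix}H_{k-1}&I\\I&-H_{k-1}\end{pmatrix}.$$

Since $H_k$ is symmetric and $H_k^2=kI$, the matrix $U$ is orthogonal. Thus $W=U/n$ has the required properties.

The bipartite graph of $W$ consists of two disjoint cubes. Its degree is $k$, and any $t$ vertices span at most $(t/2)\log_2t$ edges [Har76]. With $m=Q(A,\epsilon)$, Eq. (4.2) and Prop. 2(c) give

$$\alpha\lesssim\epsilon+\sqrt{\frac{m+1}k}\,\log\big(2(m+1)k\big).$$

Hence $Q(A,\epsilon)=\Omega(k/\log^2k)$, while Prop. 1 gives $Q(A,\epsilon)=O(k)$. Here Markov chain simulation is optimal among all methods, up to logarithmic factors.

**Example 3: (The Exponent 2/3)**

Let the index set be the disjoint union of $\{1,\dots,k\}$ and $\{-1,1\}^k$. Define

$$U_{\sigma j}=2^{-k/2}\sigma_j,\qquad\sigma\in\{-1,1\}^k,\quad j=1,\dots,k,$$

with all other components zero. The nonzero columns are orthonormal, and $W=U/k$ has the required properties. By Prop. 3, every method needs $\Omega(k^{1/3})$ evaluations, and every nonadaptive method needs $\Omega(k^{1/2})$. We show that

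$$Q(A,\epsilon)=O(k^{1/3}).$$

As in [Sym26], the method uses two batches, with the second depending on the first.

The components of $\Phi'\Phi$ and $\Phi'b$ can be estimated to fixed accuracy from a constant number of indices, drawn with probabilities proportional to $h_i^2$. By Prop. 1(a), it remains to estimate $x'Uy$ to arbitrary fixed expected accuracy, for vectors with $|x|,|y|\le h$.

Identify $y$ with $(y_1,\dots,y_k)$, and put $f(\sigma)=2^{k/2}x_\sigma$. For uniform $\sigma$,

$$Ef(\sigma)^2\le1,\qquad x'Uy=E[f(\sigma)\,\sigma'y].$$

Fix a large $T$, and replace $f$ by zero where $2^{k/2}h_\sigma>T$. This set has probability at most $T^{-2}$, and $E(\sigma'y)^4\le3$. By Hölder's inequality, the target changes by at most $3^{1/4}T^{-1/2}$. Now $|f|\le T$. Extend $f$ multilinearly:

$$f(\theta)=\sum_Sf_S\prod_{j\in S}\theta_j,\qquad\sum_Sf_S^2\le1.$$

The modified target is $\sum_jf_{\{j\}}y_j$.

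Let $m=\lceil Tk^{1/3}\rceil$ and $\rho=m/\sqrt k$, with $k$ large enough that $\rho\le1/4$. Put

$$g_j=\max\{h_j,k^{-1/2}\},\qquad p_j=\min\{1,mg_j^2\}.$$

In the first batch, read each $y_j$ independently with probability $p_j$. Set $\theta_j=\rho y_j/p_j$ if it is read, and $\theta_j=0$ otherwise. Then

$$|\theta_j|\le1,\qquad E\theta_j=\rho y_j,\qquad\mathrm{var}(\theta_j)\le\rho^2/m.$$

The linear part of $f(\theta)/\rho$ therefore has the desired mean, and variance at most $1/m$.

Let $f^{(d)}$ be the part of degree $d$. Expanding in the independent centered variables $\theta_j-\rho y_j$ gives

$$E\big[f^{(d)}(\theta)^2\big]=\sum_{|R|\le d}\ \prod_{j\in R}\mathrm{var}(\theta_j)\Bigg(\sum_{S\supseteq R,\,|S|=d}f_S\prod_{j\in S\setminus R}\rho y_j\Bigg)^2.$$

By the Cauchy–Schwarz inequality and $\|y\|\le1$, this is at most

$$\rho^{2d}\sum_R\ \sum_{S\supseteq R,\,|S|=d}f_S^2\le(2\rho^2)^d.$$

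Since $\sum_{d\ge2}(\sqrt2\rho)^d\le4\rho^2$, the quantity $(f(\theta)-f(0))/\rho$ estimates the modified target with root mean square error at most $m^{-1/2}+4\rho$.

For the second batch, note that $f(\theta)$ is the mean of $f(\sigma)$ when the signs $\sigma_j$ are independent with means $\theta_j$. Estimate $f(\theta)$ and $f(0)$ from $m$ such samples each. The additional root mean square error is at most

$$\frac{2T}{\rho\sqrt m}\le\frac2{\sqrt T}.$$

Since $m^{-1/2}+4\rho\to0$, the total expected error is at most $4T^{-1/2}$ for large $k$.

The first batch has expected size at most $2m$. If more than $2mT$ indices are selected, return zero without reading them. Because $|x'Uy|\le1$, this adds at most $1/T$ to the expected error. The method then makes $O(T^2k^{1/3})$ evaluations on every run, and $T$ depends only on the required accuracy.

## 7. CONCLUSIONS

For contractive systems in the model considered here, an approximate form of the domination condition of [BeY07] is a requirement of the problem itself. Suppose that some method attains a fixed multiple of the best error, in the sense of Eq. (1.8), with a dimension-independent number of evaluations at every accuracy. Then Markov chain simulation, applied to a scaled nearby matrix, does so as well. For the projected equation, other methods can gain at most a polynomial factor, and Example 3 shows that such a gain occurs.

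Our upper bounds do not account for the work of finding the nearby matrix and the chain. Our lower bounds choose the envelope according to $A$, so they do not characterize the problem for a single prescribed envelope. The exponent in Prop. 4 depends on $\alpha,\Lambda,\eta$, and its best value remains open.
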